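# HOW MANY SCENARIOS DOES ROBUST SELECTION NEED? MONOTONE SYSTEMS UNDER NONPARAMETRIC INPUT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study ranking and selection when designs are compared by their worst-case mean over a $\chi^2$ or Kullback–Leibler (KL) ball of input distributions with radius $r\le1$. A replication uses $s$ i.i.d. real inputs and returns a bounded output whose mean is monotone in them. The simulator is otherwise a black box. At any fixed accuracy, we replace the ball by one finite set of scenarios that works for all such simulators. Up to logarithmic factors in $s$, the logarithm of its size is $(1+sr)^{1/4}$ for the $\chi^2$ ball and $(1+sr)^{1/3}$ for the KL ball. For a continuous nominal distribution and large $sr$, both powers are optimal, for the number of scenarios and for the budget of any adaptive procedure. If the radius may be inflated by an arbitrarily small fixed percentage, a number of scenarios polynomial in $s$ suffices.

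## 1 INTRODUCTION

We are given $k$ simulated designs whose common input distribution is not known precisely, and we wish to select the one with the best worst-case mean. This is the robust version of ranking and selection (R&S). Its cost depends on the set of input distributions over which the worst case is taken.

Robust R&S procedures take this set to consist of $m$ scenarios. Fan et al. (2020) gave indifference-zone procedures for that model. Gao et al. (2016, 2017) treated it by optimal computing budget allocation (OCBA) and proposed the rule $OCBA_R$, which concentrates on $k+m-1$ design–scenario pairs. Li et al. (2025) showed that a sequential procedure can be consistent while sampling only that many pairs infinitely often. Gao et al. (2016) argue that finiteness is harmless, because one can fit several families of distributions and discretize their parameters. This leaves open how many scenarios are needed, and whether a finite list can protect against distributions outside the fitted families.

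Two other lines of work address such protection directly. Distributionally robust optimization uses divergence balls around a nominal distribution (Ben-Tal et al. 2013), and sample-size bounds are available when the objective is linear in the distribution (Li 2026). Robust simulation uses similar balls (Hu et al. 2012, Glasserman and Xu 2014), but the objective becomes nonconvex once a replication draws several i.i.d. inputs. Lam (2016) derived small-radius expansions. Ghosh and Lam (2019) analyzed a random discretization of the support and a stochastic Frank–Wolfe method, whose guarantee is local. Kharitenko et al. (2025) studied the i.i.d. structure for Wasserstein balls. To our knowledge, the budget needed to find the global worst case of a monotone black-box simulator has not been determined.

In this study, we determine the powers that govern this budget. Monotonicity is common: waiting times in a first-come-first-served queue increase with the service times, and project durations increase with the activity times (Müller and Stoyan 2002). Consider bounded outputs, $s$ real inputs per replication, a radius $r\le1$ and a fixed accuracy. Let $\gamma=1/4$ for the $\chi^2$ ball and $\gamma=1/3$ for the KL ball.

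- A set of $\exp\{O((1+sr)^\gamma\log^3 2s)\}$ scenarios inside the ball approximates the worst case of every monotone simulator (Theorem 1).
- If scenarios may come from the ball of radius $(1+\eta)r$, for a fixed $\eta>0$, then polynomially many in $s$ suffice (Theorem 2).
- At the exact radius, for a continuous nominal distribution and large $sr$, every procedure needs $k\exp\{\Omega((sr)^\gamma)\}$ replications. This holds even if it chooses every input value adaptively (Theorem 3).

The proofs borrow three ideas. The square-root shift of a distribution function in Lemma 1 follows work on auctions by Guo et al. (2019). Quadratic accuracy of chords underlies the entropy bounds for convex functions of Bronshtein (1976). Hiding a monotone event where exactly one of many conditions holds is a device from monotonicity testing (Belovs and Blais 2016, Chen et al. 2017).

Section 2 states the model. Section 3 constructs the scenario sets, Section 4 proves the lower bounds, and Section 5 concludes.

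## 2 PROBLEM SETTING

A replication of design $i\in\{1,\dots,k\}$ receives inputs $\xi_1,\dots,\xi_s\in\mathbb R$ and returns an output in $[0,1]$ with conditional mean $h_i(\xi_1,\dots,\xi_s)$. We call a measurable $h:\mathbb R^s\to[0,1]$ *monotone* if it is nondecreasing in each argument, and we assume that every $h_i$ is monotone. Write $J_i(P)$ for the mean of $h_i$ under i.i.d. inputs from $P$, and $J(P)$ for that of a generic $h$.

Given a nominal distribution $P_0$ on $\mathbb R$, the uncertainty set is
$$U_r=\Big\{P\ll P_0:\ \int\phi\Big(\frac{dP}{dP_0}\Big)dP_0\le r\Big\}.$$
We consider two cases:
$$\chi^2:\ \ \phi(x)=(x-1)^2,\ \ \gamma=\tfrac14;\qquad\quad \text{KL}:\ \ \phi(x)=x\log x-x+1,\ \ \gamma=\tfrac13.$$
Design $i$ is measured by $V_i(r)=\sup_{P\in U_r}J_i(P)$, and smaller is better. Throughout, $k\ge2$, $0<r\le1$ and $0<\varepsilon,\delta<1$. The letters $C$ and $c$ denote positive absolute constants.

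A *procedure* with budget $T$ makes at most $T$ replications and then selects a design $\hat t$. It may choose the design and the entire input vector of each replication adaptively and at random. This includes sampling from scenarios, common random numbers and importance sampling.

We call a finite set $S$ of distributions an *$\varepsilon$-cover* of $U_r$ if every $P\in U_r$ has some $P'\in S$ such that
$$J(P)\le J(P')+\varepsilon\quad\text{for all monotone }h.$$
A cover reduces our problem to the finite model of Gao et al. (2016).

**Proposition 1** Let $S\subset U_{r'}$ be an $\varepsilon/2$-cover of $U_r$ with $m$ elements. Simulate each design under each scenario of $S$ for $\lceil8\varepsilon^{-2}\log(2km/\delta)\rceil$ replications, and select the design whose largest sample mean is smallest. With probability at least $1-\delta$,
$$V_{\hat t}(r)\le\min_iV_i(r')+\varepsilon .$$

*Proof.* By Hoeffding's inequality, all $km$ sample means are within $\varepsilon/4$ of their expectations with probability at least $1-\delta$. On this event, for every $i$,
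$$V_{\hat t}(r)\le\max_SJ_{\hat t}+\varepsilon/2\le\max_SJ_i+\varepsilon\le V_i(r')+\varepsilon.\qquad\square$$

It is convenient to standardize the inputs. Let $F_0$ be the distribution function of $P_0$, and write $\xi=F_0^{-1}(1-z)$ with $z\in(0,1)$. This map sends the ball around the uniform distribution onto the ball around $P_0$. Indeed, it cannot increase divergence, and any likelihood ratio can be pulled back through it. If $P_0$ is continuous, the inverse substitution $z=1-F_0(\xi)$ is also available.

From now on, therefore, **$P_0$ is uniform on $[0,1]$ and "monotone" means nonincreasing in each $z$.** We identify a distribution with its distribution function $F$, denote its density by $L$, and put $d(F)=\int_0^1\phi(L)\,dz$. We use four standard facts.

**(F1)** If $G\ge F-e$ pointwise, then $J(F)\le J(G)+se$. To see this, let $W$ be uniform and couple $F^{-1}(W)$ with $G^{-1}((W-e)\bmod1)$. The second is at most the first whenever $W>e$.

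**(F2)** Rearranging $L$ in decreasing order preserves $d(F)$ and raises $F$ pointwise. By (F1), it suffices to cover the *concave* members of $U_r$.

**(F3)** If $G\le F$ are concave distribution functions on $[0,1]$ that vanish at $0$, then $d(G)\le d(F)$. This is the Hardy–Littlewood–Pólya majorization inequality (Marshall et al. 2011).

**(F4)** KL divergence is at most $\chi^2$ divergence. For $F$ in either ball, data processing for the event $[0,z]$ gives $F(z)\log(1/z)\le r+\log2\le2$.

## 3 NEAR-OPTIMAL SCENARIO SETS

Let $f$ be the largest power of $1/2$ not exceeding $\varepsilon^2/(16s)$. Define
$$\ell=\log(1/f),\qquad \tau=\sqrt{f/\ell},\qquad w(u)=\min\{u,1-u\}.$$
Note that $1<\ell\le5\log(2s/\varepsilon)$. Fact (F1) tolerates errors of order $1/s$ in the distribution function. Away from the tails, monotonicity allows errors of order nearly $1/\sqrt s$.

**Lemma 1** If $G\ge F-\tau\sqrt{w(F)}-3f$ pointwise, then $J(F)\le J(G)+\varepsilon/2$ for every monotone $h$.

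*Proof.* Let $\psi(u)=u-\tau\big(\sqrt{f+w(u)}-\sqrt f\big)$. Since $\tau\le\sqrt f$, this is a distribution function on $[0,1]$. Its KL divergence from the uniform distribution is at most
$$\int_0^1(\psi'-1)^2du=\frac{\tau^2}{2}\log\Big(1+\frac1{2f}\Big)\le\frac f2 .$$
Applying $F^{-1}$ to a draw from $\psi$ gives a draw from $\psi\circ F$. Pinsker's inequality for $s$ independent draws therefore gives
$$J(F)\le J(\psi\circ F)+\sqrt{sf}/2\le J(\psi\circ F)+\varepsilon/8 .$$
Also $\psi(u)\le u-\tau\sqrt{w(u)}+f$, so $G\ge\psi\circ F-4f$. By (F1), $J(\psi\circ F)\le J(G)+4sf\le J(G)+\varepsilon/4$. $\square$

**Theorem 1** For either divergence and any $P_0$, the ball $U_r$ contains an $\varepsilon/2$-cover of itself whose size $m$ satisfies
$$\log m\le C\,(1+sr/\varepsilon^2)^{\gamma}\log^3(2s/\varepsilon).$$
In the standardized scale, its scenarios are histograms with at most $C(1+sr/\varepsilon^2)^\gamma\log^2(2s/\varepsilon)$ bins.

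*Proof.* Fix a concave $F\in U_r$. For $0<u<1$, let $y(u)=\log L(F^{-1}(u))$, where $L$ is the right derivative of $F$. The function $y$ is finite and nonincreasing.

*Step 1: the range of $y$.* Let $u\in[p,1-p]$ and $y=y(u)$. If $y\ge0$, then $L\ge e^y$ on a set of $F$-probability at least $p$. If $y<0$, then $L\le e^y$ on such a set. Since $\phi(x)/x$ decreases on $(0,1]$ and increases on $[1,\infty)$, both cases give
$$p\,\phi(e^y)e^{-y}\le r .$$
For $\chi^2$ we have $\phi(e^y)e^{-y}=e^y+e^{-y}-2\ge y^2$. For KL we have $\phi(e^y)e^{-y}=y-1+e^{-y}\ge\min\{y^2,|y|\}/3$. Hence the oscillation $\Delta_p$ of $y$ on $[p,1-p]$ satisfies
$$\Delta_p\le2\sqrt{r/p}\quad(\chi^2),\qquad\quad\Delta_p\le C\big(\sqrt{r/p}+r/p\big)\quad(\text{KL}).\tag{1}$$

*Step 2: chords.* Split the probability levels into $[0,f]$, $[1-f,1]$, and the ranges $[p,2p]$ and $[1-2p,1-p]$ for $p=f,2f,\dots,1/4$. For a range with parameter $p$, let $n_p$ be the least positive integer with
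$$n_p\ge\min\big\{\sqrt p/\tau,\ (\Delta_p\sqrt p/\tau)^{1/2}\big\}.$$
Cut the range into $n_p$ equal parts. Then add at most $n_p-1$ cuts so that $y$ varies by at most $\Delta_p/n_p$ inside each piece. Let $F^-$ interpolate linearly between $(0,0)$, $(1,1)$ and the points $(F^{-1}(u),u)$, where $u$ runs over all cuts and range endpoints in $(0,1)$.

On one of these pieces, $F$ rises by at most $p/n_p$, and any two of its slopes differ by a factor of at most $e^{\Delta_p/n_p}$. Thus
$$F-F^-\le\frac p{n_p}\big(1-e^{-\Delta_p/n_p}\big)\le\frac p{n_p}\min\Big\{1,\frac{\Delta_p}{n_p}\Big\}\le\tau\sqrt p\le\tau\sqrt{w(F)} .$$
On the two end pieces, $F-F^-\le f$.

For $\chi^2$, (1) gives $n_p\le1+C(r/\tau^2)^{1/4}$. For KL, (1) and the inequality $\min\{A,B\}\le A^{1/3}B^{2/3}$ give
$$n_p\le1+C\Big(\frac r{\tau^2}\Big)^{1/4}+C\min\Big\{\frac{\sqrt p}\tau,\Big(\frac r{\tau\sqrt p}\Big)^{1/2}\Big\}\le C\Big(1+\frac r{\tau^2}\Big)^{1/3}.$$
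There are at most $C\ell$ ranges. In both cases, $F^-$ therefore has at most $N=\lceil C\ell(1+r\ell/f)^\gamma\rceil$ interior vertices.

*Step 3: rounding.* By (F4), every interior vertex $(z,u)$ has $z\ge e^{-2/f}$. Round $z$ up to the grid $\{e^{-jf}:0\le j\le2/f^2\}$, and round $u$ down to a multiple of $f$. Let $G$ be the least concave majorant of the rounded points together with $(0,0)$ and $(1,1)$. All these points lie on or below the graph of $F$. Hence $G\le F$, and $G\in U_r$ by (F3).

Extend $G$ by the value $1$ to the right of $1$. The inequality $G(e^fz)\ge F^-(z)-f$ holds at the vertices of $F^-$, and so everywhere by concavity. Concavity also gives $G(z)\ge e^{-f}G(e^fz)\ge G(e^fz)-f$. Therefore
$$G\ge F^--2f\ge F-\tau\sqrt{w(F)}-3f,$$
and Lemma 1 applies.

Let $S$ consist of all concave polygons in $U_r$ with at most $N$ interior vertices, all on the grid of pairs $(z,u)$. By (F2), $S$ is an $\varepsilon/2$-cover. The grid has at most $f^{-4}$ points, so $\log|S|\le4N\ell$. $\square$

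The set $S$ does not depend on the designs, so it can be built before any simulation. Proposition 1 with $r'=r$ then yields a design within $\varepsilon$ of the robust optimum over the whole ball. Any procedure for finitely many scenarios, including $OCBA_R$, can also be run on $S$.

In applications, the radius is seldom meaningful to the last percent. Allowing a slightly larger radius changes the growth rate.

**Theorem 2** For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. For either divergence and any $P_0$, the ball $U_{(1+\eta)r}$ contains an $\varepsilon/2$-cover of $U_r$ with at most $(2s/\varepsilon)^{C_\eta}$ elements.

*Proof.* If $r<f$, then $\{P_0\}$ is a cover by Pinsker's inequality. Assume $r\ge f$. Let $a\in(0,1)$ be a small number to be chosen from $\eta$. Define $a'$ by $1+a'=(1+a)^3$, and put $z_0=f^2/4$. For a concave $F$, write $D_F(z)=F(z)-z$. This function is concave, nonnegative and zero at both endpoints.

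*Step 1: two inflations.* For a concave $G\in U_r$, define the concave distribution function
$$G^+(z)=\min\{1,\ z+(1+a')D_G(z)\}.$$
There is a function $\omega(a')$, tending to $0$ with $a'$, such that
$$\phi(1+(1+a')x)\le(1+\omega(a'))\,\phi(1+x)\qquad\text{for }x\ge-1/(1+a').\tag{2}$$
For $\chi^2$ this is immediate. For KL, write $\phi(1+x)=x^2\kappa(x)$ with $\kappa(x)=\int_0^1(1-v)/(1+vx)\,dv$. Then (2) holds because $\kappa$ is positive, decreasing, and uniformly continuous on $[-1,0]$.

Let $z^*$ be the first point where $G^+=1$. On $[0,z^*]$, apply (2) pointwise with $x=G'-1$. If $z^*<1$, then $G^+$ has density $0$ on $[z^*,1]$, and $G'$ has average $a'/(1+a')$ there. On that interval, apply Jensen's inequality and (2) with $x=-1/(1+a')$. Adding the two parts gives
$$d(G^+)\le(1+\omega(a'))\,r .$$

For $\chi^2$, put $G^*=G^+$. For KL, put $G^*=G^+\circ M^{-1}$, where $M(z)=z(z/z_0)^a$ for $z\le z_0$ and $M(z)=z$ otherwise. In both cases $G^*\ge G^+$.

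For KL, a change of variables and the entropy inequality $E_Qg\le \mathrm{KL}(Q\|P_0)+\log E_{P_0}e^g$ give
$$d(G^*)\le d(G^+)+a\,E_{G^+}\log_+(z_0/z)\le d(G^+)+2a\big(d(G^+)+z_0\big).$$
Here we took $g=\frac12\log_+(z_0/z)$, for which $E_{P_0}e^g=1+z_0$. Since $z_0\le r$, we can choose $a$, depending only on $\eta$, so that $G^*\in U_{(1+\eta)r}$ in both cases.

*Step 2: a short description of $F$.* Take a grid with two parts, each having at most $C\ell/a$ points.

- The first part spans $[z_0/e,\,1-f]$. Its neighbors $z'<z''$ satisfy $z''/z'\le1+a$ and $(1-z')/(1-z'')\le1+a$.
- The second part consists of the points $z_0\exp\{-(1+a)^j\}$ for $j=0,1,\dots$, up to the first $j$ with $(1+a)^j\ge2/f$.

For a concave $F\in U_r$, round $D_F$ down at each grid point to the set $\{0\}\cup\{f(1+a)^j\le1:j\ge0\}$. The rounded sequence is unimodal, so it is the minimum of a nondecreasing and a nonincreasing sequence with values in that set. There are at most $\exp(C\ell/a)$ such sequences.

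Let $G$ be the least concave majorant of $(0,0)$, $(1,1)$ and the points $(z,\ z+\text{rounded }D_F(z))$. Then $G\le F$, so $G\in U_r$ by (F3). At the grid points,
$$D_F\le(1+a)D_G+f.\tag{3}$$

*Step 3: domination.* We show that $F\le G^*+2f$. Suppose $z$ lies between neighbors $z'<z''$ of the first part. Concavity and (3) give
$$D_F(z)\le(1+a)D_F(z')\le(1+a)^2D_G(z')+2f\le(1+a)^3D_G(z)+2f,$$
so $F(z)\le G^+(z)+2f$. If $z\ge1-f$, then $F(z)\le z+f\le G^+(z)+f$.

It remains to treat $z<z_0/e$. For $\chi^2$, the Cauchy–Schwarz inequality gives $F(z)\le z+\sqrt{rz}\le f$. For KL, suppose $z$ lies between neighbors $z'<z''$ of the second part. Then $M^{-1}(z)\ge M^{-1}(z')=z''$, and (3) gives
$$F(z)\le F(z'')\le G^+(z'')+f\le G^*(z)+f .$$
Below the smallest grid point, $F\le f$ by (F4).

By (F1), $J(F)\le J(G^*)+2sf\le J(G^*)+\varepsilon/2$. By (F2), the distributions $G^*$ form a cover, and there are at most $\exp(C\ell/a)\le(2s/\varepsilon)^{C_\eta}$ of them. $\square$

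By Theorem 2 and Proposition 1, a budget of $k\log(2k/\delta)$ times a polynomial in $s/\varepsilon$ gives, with probability at least $1-\delta$,
$$V_{\hat t}(r)\le\min_iV_i((1+\eta)r)+\varepsilon .$$
The degree of the polynomial depends on $\eta$.

Both theorems extend to $n$ independent input streams with separate balls, such as interarrival and service times. In each stream, the designs must all be nondecreasing or all be nonincreasing. Replace the distributions one stream at a time with accuracy $\varepsilon/n$, and take the product of the covers. This is valid because averaging over the other streams preserves monotonicity.

## 4 LOWER BOUNDS

We now show that the powers in Theorem 1 cannot be lowered, either by better scenarios or by abandoning scenarios altogether.

**Theorem 3** Let $P_0$ be continuous and let $sr\ge C$. For either divergence, there is an integer $K\ge\exp\{c(sr)^\gamma\}$ such that the following hold.

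(a) If $S\subset U_r$ is finite and $\max_SJ\ge\sup_{U_r}J-1/2$ for every monotone $h$, then $|S|\ge K/3$.

(b) For every procedure with budget $T\le kK/400$, there are $k$ monotone designs on which it selects the best with probability at most $0.6$. The best of these designs has $V_t(r)\le0.1$, all others have $V_i(r)\ge0.9$, and the outputs are deterministic given the inputs.

We need many monotone events, each likely under some distribution in the ball, such that no distribution in the ball is likely to trigger two at once.

**Lemma 2** Let $P_1,\dots,P_K\in U_r$. Let $g_1,\dots,g_K$ be step functions of the form
$$g_\nu(z)=\text{const}+\sum_la_{\nu,l}\mathbf 1\{z\le \zeta_l\},\qquad0\le a_{\nu,l}\le a_l,$$
and put
$$b=10\sup_{F\in U_r}\sum_la_l\sqrt{F(\zeta_l)/s}.$$
Suppose that for all $P\in U_r$ and $\nu\ne\nu'$,
$$(E_{P_\nu}g_\nu-E_Pg_\nu)+(E_{P_{\nu'}}g_{\nu'}-E_Pg_{\nu'})>4b.\tag{4}$$
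Then there are sets $B_1,\dots,B_K\subset[0,1]^s$ with monotone indicators such that
$$P_\nu^{\,s}(B_\nu)\ge0.9\ \text{ for all }\nu,\qquad P^s(H)\le0.1\ \text{ for all }P\in U_r,$$
where $H$ is the set of points lying in at least two of the $B_\nu$.

*Proof.* Let $\bar g_\nu$ be the average of $g_\nu$ over the $s$ inputs, and set $B_\nu=\{\bar g_\nu\ge E_{P_\nu}g_\nu-b\}$. Its indicator is monotone because $g_\nu$ is nonincreasing.

Fix $P\in U_r$ with distribution function $F$, and let $\hat F$ be the empirical distribution function of the inputs. Then
$$\max_\nu|\bar g_\nu-E_Pg_\nu|\le\sum_la_l|\hat F(\zeta_l)-F(\zeta_l)| .$$
The right side has mean at most $b/10$, so it is at most $b$ with probability at least $0.9$. Taking $P=P_\nu$ proves the first claim. For general $P$, on this event, membership in $B_\nu$ implies $E_{P_\nu}g_\nu-E_Pg_\nu\le2b$. By (4), this can hold for at most one $\nu$. $\square$

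*Proof of Theorem 3.* For large $N$, there is a set of $K\ge e^{N/16}$ words $\nu\in\{0,1\}^N$ with equally many ones and pairwise Hamming distance at least $N/4$. Indeed, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube. Greedy selection thus gives $e^{N/8}$ separated words, and we keep those of the most frequent weight.

*Step 1: the $\chi^2$ ball.* Divide $[0,1/2]$ into $N$ equal blocks, numbered from the left. On block $j$, define
$$e_\nu(z)=\frac{N-j+1/2}{N}\pm\frac{\nu_j}{2N},$$
with the plus sign on the left half and the minus sign on the right half. Put $e_\nu=0$ on $(1/2,1]$.

Each $e_\nu$ is nonincreasing, takes values in $[0,1]$, and has mean $1/4$. Its standard deviation $\sigma$ is the same for all our words, since they have equal weight. We have $\sigma\le1/2$, and $\sigma\ge1/4$ by the Cauchy–Schwarz inequality on $[0,1/2]$. Hence
$$L_\nu=1+\sqrt r\,(e_\nu-1/4)/\sigma$$
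is the density of a distribution $P_\nu$ with divergence exactly $r$.

Take $g_\nu=L_\nu$. Its jumps occur at $2N$ fixed points and have size at most $4\sqrt r/N$, so $b\le80\sqrt{r/s}$. For $P\in U_r$ with density $L$, we have $\int L^2\le1+r=\int L_\nu^2$, and therefore
$$E_{P_\nu}g_\nu-E_Pg_\nu\ge\tfrac12\|L-L_\nu\|_2^2 .$$
The left side of (4) is thus at least
$$\tfrac14\|L_\nu-L_{\nu'}\|_2^2\ \ge\ r\cdot\frac N4\cdot\frac1{2N}\cdot\frac1{4N^2}=\frac r{32N^2}.$$
So (4) holds for $N=\lfloor c(sr)^{1/4}\rfloor$ when $c$ is small enough.

*Step 2: the KL ball.* Let $N\ge24$, $0<q\le1/(2N+2)$ and $\theta=q/2$. On the block $I_j=(\theta4^{-j},\theta4^{1-j}]$, for $j=1,\dots,N$, define
$$L_\nu=\tfrac23\,4^j\,(1\pm\nu_j/2),$$
again with the plus sign on the left half. Put $L_\nu=2\cdot4^N$ on $[0,\theta4^{-N}]$. Each of these $N+1$ intervals has probability $q$. On $(\theta,1]$, let $L_\nu$ be the constant that makes the total probability one. This constant lies in $[1/2,1]$, and $L_\nu$ is nonincreasing.

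The divergence $d_q=\int L_\nu\log L_\nu$ is continuous in $q$ and is the same for all our words. On $I_j$ we have $\log L_\nu\ge j/4$. The interval $(\theta,1]$ contributes between $-(N+1)q$ and $0$. Therefore
$$\frac{qN^2}{16}\le q(N+1)\Big(\frac N8-1\Big)\le d_q\le(N+1)q\log(2\cdot4^N)\le3qN^2 .$$
In particular, $d_q\ge1$ at the largest allowed $q$, and $d_q\to0$ as $q\to0$. Choose $q$ with $d_q=r$. Then $q\ge r/(3N^2)$ and $\theta\le r$.

Take $g_\nu=\log L_\nu$. Its jumps occur at endpoints and midpoints of the blocks and have size at most $2$. Let $F\in U_r$, let $z$ lie in the closure of $I_j$, and put $u=F(z)$. Note that $z\le4r\cdot4^{-j}$.

- If $u\le e2^jz$, then $u\le4e\,r2^{-j}\le6r/j$.
- Otherwise, Jensen's inequality gives $r\ge z\phi(u/z)\ge u(\log(u/z)-1)\ge uj\log2$, so again $u\le6r/j$.

Summing over the blocks gives
$$b\le C\sum_{j\le N}\sqrt{r/(js)}\le C\sqrt{rN/s}.$$

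For $P\in U_r$ with density $L$,
$$E_{P_\nu}g_\nu-E_Pg_\nu=r-\mathrm{KL}(P\|P_0)+\mathrm{KL}(P\|P_\nu)\ge\int\big(\sqrt L-\sqrt{L_\nu}\big)^2 .$$
Each block on which $\nu$ and $\nu'$ differ contributes at least $q/16$ to $\int(\sqrt{L_\nu}-\sqrt{L_{\nu'}})^2$. The left side of (4) is thus at least
$$\frac12\cdot\frac N4\cdot\frac q{16}\ge\frac r{384N}.$$
So (4) holds for $N=\lfloor c(sr)^{1/3}\rfloor$ when $c$ is small enough.

*Step 3: the hard designs.* In both cases, $sr\ge C$ makes $N$ large enough, and Lemma 2 applies with $K\ge\exp\{c(sr)^\gamma\}$. Define the monotone functions
$$h^0=\mathbf 1_H,\qquad h^\nu=\mathbf 1_{H\cup B_\nu}.$$
The worst-case mean of $h^0$ is at most $0.1$, and that of each $h^\nu$ is at least $0.9$. The sets $B_\nu\setminus H$ are disjoint.

For (a), each $\nu$ requires a scenario $P\in S$ with $P^s(H\cup B_\nu)\ge0.4$, and hence $P^s(B_\nu\setminus H)\ge0.3$. By disjointness, one scenario can serve at most three words.

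For (b), draw words $\nu(1),\dots,\nu(k)$ independently and uniformly. In a reference experiment, design $i$ returns $h^{\nu(i)}$ for every $i$. Experiment $t$ is the same except that design $t$ returns $h^0$. Say that design $i$ is *exposed* if it is run at a point of $B_{\nu(i)}\setminus H$. With the same words and random seed, experiment $t$ agrees with the reference experiment until design $t$ is exposed. Hence
$$\Pr\nolimits_t\{\hat t=t\}\le\Pr\nolimits_{\rm ref}\{\hat t=t\}+\Pr\nolimits_{\rm ref}\{t\text{ is exposed}\}.$$

Condition on the seed and on all words except $\nu(i)$. Until design $i$ is exposed, the outputs do not depend on $\nu(i)$, and each of its replications tests at most one word. It is therefore exposed within its first $K/20$ replications with probability at most $1/20$. At most $20T/K$ designs receive more than $K/20$ replications. Averaging over $t$ gives
$$\frac1k\sum_t\Pr\nolimits_t\{\hat t=t\}\le\frac1k+\frac1{20}+\frac{20T}{kK}\le0.6 .$$
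Some choice of $t$ and of the words has a probability of correct selection no larger than this average. $\square$

Let $T^*$ be the least budget with which some procedure achieves $V_{\hat t}(r)\le\min_iV_i(r)+\varepsilon$ with probability at least $2/3$, for all monotone designs. Proposition 1 and Theorems 1 and 3 give the following result.

**Corollary 1** Let $P_0$ be continuous, $\varepsilon\le1/2$ and $sr\ge C$. Then
$$\frac{k}{400}\exp\{c(sr)^\gamma\}\le T^*\le k\log(2k)\,\exp\big\{C(sr/\varepsilon^2)^\gamma\log^3(2s/\varepsilon)\big\}.$$
In particular, for fixed $k$, $r$ and $\varepsilon$,
$$\lim_{s\to\infty}\frac{\log\log T^*}{\log s}=\begin{cases}1/4&\text{for the }\chi^2\text{ ball},\\ 1/3&\text{for the KL ball}.\end{cases}$$

The two divergences agree to second order near $P_0$, up to a constant factor, yet their powers differ. Step 2 shows why. The KL ball can spread a probability of order $r/N$ over $N$ geometric scales of the tail, and each scale can hide one bit. Such a distribution lies far outside the $\chi^2$ ball when $N$ is large.

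For comparison, a routine hidden-set example shows what happens without monotonicity. Give $n$ equal cells of $[0,1]$ uniformly random balanced signs $\sigma(z)$, so that the density $1+\sqrt r\,\sigma$ lies in both balls. Let $h$ indicate that the inputs fall in distinct cells and that their signs sum to at least $s\sqrt r/2$. By Hoeffding's inequality, the worst-case mean of $h$ is at least $1-e^{-sr/8}-o(1)$ as $n\to\infty$. Yet any fixed input vector gives $h=1$ with probability at most $e^{-sr/8}$ over the signs. For large $sr$, distinguishing $h$ from the zero function thus takes at least a constant multiple of $e^{sr/8}$ replications. Inflating the radius does not help.

## 5 CONCLUSIONS

For bounded monotone simulators with real i.i.d. inputs, a finite list of scenarios can stand in for an entire $\chi^2$ or KL ball of radius at most one. At the exact radius and with a continuous nominal distribution, the logarithm of the required budget grows like $(sr)^{1/4}$ or $(sr)^{1/3}$, respectively, up to logarithmic factors. No adaptive method improves these powers. With any fixed relative slack in the radius, a polynomial budget is enough. These results give the finite-scenario model of robust R&S a nonparametric justification and identify its cost.

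The results are worst-case statements. The constants are not optimized, a factor $\log^3s$ separates the exponents of the upper and lower bounds, and no numerical experiments are reported. The hard simulators of Section 4 are constructed for the proof, and particular queueing models may be much easier. The corresponding powers for increasing convex simulators and for dependent vector-valued inputs are left open.
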